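# Compute-Forward Multiple Access for Gaussian MIMO Channels with Any Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute-forward multiple access (CFMA), a receiver recovers lattice codewords by decoding integer combinations of them one at a time. Zhang, Evans and Zhu introduced a serial coding scheme (SCS) and a parallel coding scheme (PCS) for the two-user Gaussian MIMO multiple access channel (MAC), with conditions for reaching the sum capacity. This paper treats $L$ users, with fixed input covariances and no time sharing. We first give an explicit sufficient condition for CFMA-SCS to achieve a prescribed point of the dominant face. For $L=2$ it contains their sum capacity theorem for SCS. We then prove that CFMA with algebraic successive cancellation achieves every point of the dominant face at which all other capacity constraints have slack at least a constant. The constant is independent of the channel, the power and the number of receive antennas, but the proof gives no value for it. This result holds for CFMA-SCS, with one codebook per user, when the input covariances have rank one. It holds for CFMA-PCS, with one codebook per stream and suitably rotated precoders, on every MIMO MAC. The proof uses equidistribution in the space of lattices. Two converse results show that neither the slack nor the rank restriction for CFMA-SCS can simply be dropped.

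## I. Introduction

Successive cancellation attains the corner points of the capacity region of a Gaussian MAC with single-user decoders. The other points of maximal sum rate form the rest of the dominant face. They are usually reached by time sharing, by joint decoding, or by splitting users into additional virtual users [2].

Compute-and-forward [3] offers another route. An integer combination of lattice codewords is a lattice point, so a single-user decoder can recover it, and $L$ independent combinations determine $L$ messages. Zhu and Gastpar [4] showed that scaling the users' lattices moves the resulting rates along the dominant face. They called this method CFMA.

The difficulty is to find scalings and an integer matrix that produce a desired rate tuple and also respect the nesting of the lattices. For two users, reaching the sum capacity comes down to one polynomial inequality [1]. For $L$ users, reaching a prescribed point requires $L-1$ equations to hold exactly, together with the nesting inequalities. We show that for single-antenna users this system always has a solution outside a boundary layer of constant width. We then carry the result over to MIMO channels with the parallel scheme.

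### A. Related work

The closest work is that of Zhang, Evans and Zhu [1]. Their Theorem 2 gives a sufficient condition for CFMA-SCS to reach the sum capacity of a two-user MIMO MAC. Their result for CFMA-PCS assumes that a suitable integer matrix exists, and they compare the two schemes numerically. Two-user fading channels are treated in [8].

For two users and one antenna at each terminal, CFMA achieves the whole capacity region once both signal-to-noise ratios exceed $1+\sqrt2$ [4]. For more users, [4] gives rate expressions and a partial analysis.

Ordentlich, Erez and Nazer introduced algebraic successive cancellation and came within a constant gap of the sum capacity [5]. They also showed that successive computation reaches certain isolated points of the dominant face [6]. Nazer, Cadambe, Ntranos and Caire [7] extended these results to unequal powers. These works do not show that a prescribed point can be reached. Structured codes with joint decoding are studied in [9], [10], whereas our receiver decodes one lattice point at a time.

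Diophantine approximation has been used to study the degrees of freedom of compute-and-forward [11]. For exact rates we use the nondivergence theorem of Kleinbock and Margulis [12] and the equidistribution theorem of Eskin, Mozes and Shah [13]. Their application to diagonal orbits was developed by Shapira and Zheng [14] and by R. Zhang [15], [16].

### B. Paper contributions

- Theorem 2 extends the sum capacity condition of [1] to $L$ users and to prescribed rate tuples. It requires one two-user test for each of $L-1$ pairs.
- Theorem 3 is the main result. For rank-one input covariances, and so for every single-input multiple-output (SIMO) MAC, CFMA-SCS achieves every dominant-face point whose other constraints have slack at least $c_L$.
- Theorem 4 gives the same conclusion for CFMA-PCS on every MIMO MAC, with a constant depending only on the numbers of users and transmit antennas. The constants in Theorems 3 and 4 are not effective.
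- Proposition 1 shows that CFMA misses part of the dominant face of the symmetric scalar MAC at every power when $L\ge3$. Proposition 2 gives MIMO channels with white inputs on which CFMA-PCS achieves the equal-rate point at high power, while CFMA-SCS loses degrees of freedom there.

## II. System Model

There are $L\ge2$ users with $t$ antennas each, and a receiver with $r$ antennas. At time $i=1,\dots,n$ the output is
$$
\mathbf y_i=\sum_{l=1}^L\mathbf H_l\mathbf x_{l,i}+\mathbf z_i ,
$$
where the $\mathbf z_i$ are independent $\mathcal N(\mathbf 0,\mathbf I_r)$ vectors. The real matrices $\mathbf H_l$ are fixed and known to all terminals. Each transmitted block has average power at most $P$.

Logarithms are natural. For a square matrix, $|\mathbf M|$ is the absolute value of its determinant. We write $[L]=\{1,\dots,L\}$ and $R(T)=\sum_{l\in T}R_l$. A set $T\subseteq[L]$ is *nontrivial* if it is neither empty nor $[L]$.

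Fix input covariances $\mathbf K_l\succeq\mathbf 0$ with $\operatorname{tr}\mathbf K_l\le P$, and put
$$
C(T)=\frac12\log\Big|\mathbf I_r+\sum_{l\in T}\mathbf H_l\mathbf K_l\mathbf H_l^\top\Big| .
$$
The capacity region is the union, over the covariances, of the polytopes $\{R\ge0: R(T)\le C(T)\text{ for all }T\}$ [17]. The *dominant face* $\mathcal D$ is the part of this polytope where $R([L])=C([L])$. If the covariances maximize $C([L])$, every point of $\mathcal D$ attains the sum capacity.

The *margin* of $R\in\mathcal D$ is
$$
\mu(R)=\min_{T\text{ nontrivial}}\big(C(T)-R(T)\big).
$$
Taking $T=[L]\setminus\{l\}$ shows that $R_l\ge\mu(R)$.

## III. The CFMA Serial Coding Scheme (SCS)

### A. Transmission scheme for CFMA-SCS

The scheme has the following parameters:

- a dimension $d\le t$ and precoders $\mathbf B_l\in\mathbb R^{t\times d}$ with $\mathbf B_l\mathbf B_l^\top=\mathbf K_l$;
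- invertible scalings $\mathbf G_l\in\mathbb R^{d\times d}$;
- a nonsingular matrix $\mathbf A\in\mathbb Z^{L\times L}$ with rows $\mathbf a_j=(a_{j1},\dots,a_{jL})$.

In [1], $L=2$, $d=t$ and $\mathbf G_l=\beta_l\mathbf I$. We write $\mathbf F_l=\mathbf H_l\mathbf B_l$, and $\bar{\mathbf M}=\mathbf I_n\otimes\mathbf M$ for any matrix $\mathbf M$.

User $l$ has one pair of lattices $\Lambda_l^C\subseteq\Lambda_l^F\subset\mathbb R^{dn}$, and all the lattices belong to one chain. A message is a coset $\mathbf t_l+\Lambda_l^C$ in $\Lambda_l^F$. Given a dither $\mathbf d_l$, the encoder finds the point $\mathbf u_l\in\mathbf t_l+\mathbf d_l+\Lambda_l^C$ that minimizes $\|\bar{\mathbf G}_l^{-1}\mathbf u_l\|$. It sends $\mathbf x_l=\bar{\mathbf B}_l\bar{\mathbf G}_l^{-1}\mathbf u_l$.

The receiver decodes $\mathbf s_j=\sum_la_{jl}\mathbf u_l$ for $j=1,\dots,L$ in turn, using one lattice decoding for each. It then inverts $\mathbf A$.

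### B. Achievable rates with CFMA-SCS

Let $V_1,\dots,V_L\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $Z\sim\mathcal N(\mathbf 0,\mathbf I_r)$ be independent, and set
$$
U_l=\mathbf G_lV_l,\qquad Y=\sum_l\mathbf F_lV_l+Z,\qquad S_j=\sum_la_{jl}U_l .
$$
For jointly Gaussian vectors write $h(X|X')=\frac12\log|\operatorname{Cov}(X|X')|$. This is differential entropy without its additive constant. For a rate tuple $R$, define
$$
h_j=h(S_j\mid Y,S_1,\dots,S_{j-1}),\qquad \rho_l=\log|\mathbf G_l|-R_l .
$$
The chain rule gives
$$
\sum_jh_j=d\log|\mathbf A|+\sum_l\log|\mathbf G_l|-C([L]).\tag{1}
$$

**Definition 1.** CFMA-SCS *achieves* a tuple $R$ with positive entries if, for some parameters, there are vectors $\mathbf a_j'\in\mathbf a_j+\operatorname{span}_{\mathbb Q}(\mathbf a_1,\dots,\mathbf a_{j-1})$ such that
$$
h_j\le\rho_l\quad\text{whenever }a'_{jl}\ne0.\tag{2}
$$

Replacing $\mathbf a_j$ by $\mathbf a_j'$ is the algebraic successive cancellation of [5], [7]. For $d=1$, condition (2) describes the successive computation region of [7], written with the scalings of [4]. For $L=2$, $\mathbf G_l=\beta_l\mathbf I_t$ and $\mathbf a_j'=\mathbf a_j$, it gives the rates of [1, Theorem 1]. The next theorem justifies the definition in general. Its proof follows standard methods [18]–[20].

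**Theorem 1.** *If (2) holds, every positive rate tuple strictly below $R$ in each coordinate is attained by the scheme with vanishing average error probability.*

*Proof.* Replace $R$ by the smaller tuple, and multiply each $\mathbf B_l$ by a constant slightly below one. By continuity, (2) now holds strictly, and $\operatorname{tr}\mathbf B_l\mathbf B_l^\top<P$.

*Lattices.* Let $N=dn$, take a prime $p\in[n^3,2n^3]$, and put $\alpha=n/p$. Let $\boldsymbol\Pi_m$ consist of the first $m$ rows of a uniformly random $N\times N$ matrix over $\mathbb F_p$. Define
$$
\Lambda(m)=\alpha\{\mathbf w\in\mathbb Z^N:\boldsymbol\Pi_m\mathbf w=\mathbf 0\bmod p\},\qquad v(m)=\alpha^Np^m .
$$
The ellipsoid $E_l=\{\mathbf u:\|\bar{\mathbf G}_l^{-1}\mathbf u\|^2\le N\}$ has volume $(2\pi e)^{N/2}|\mathbf G_l|^ne^{o(n)}$. Choose $m_l^C$ and then $m_l^F$ as large as possible subject to
$$
v(m_l^C)\le e^{-\sqrt n}\operatorname{Vol}(E_l),\qquad v(m_l^F)\le e^{-nR_l}v(m_l^C).
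$$
Set $\Lambda_l^C=\Lambda(m_l^C)$ and $\Lambda_l^F=\Lambda(m_l^F)$. These indices are all $(2/3+o(1))N$, so the rows used are independent with probability $1-o(1)$. On that event $v(m)$ is the covolume, and user $l$ has at least $e^{nR_l}$ messages.

We use the following count twice. An ellipsoid $E$ whose semi-axes are all of order $\sqrt n$ contains $(1+o(1))\alpha^{-N}\operatorname{Vol}(E)$ points of any translate of $\alpha\mathbb Z^N$. Indeed, the union of the corresponding grid cells lies between the dilates of $E$ by factors $1\pm O(\alpha)$, and $\alpha N\to0$.

*Shaping.* Take independent dithers uniform on $[0,n)^N$. When the rows are independent, the encoder's coset has the form $\alpha\{\mathbf w+\mathbf f:\boldsymbol\Pi_m\mathbf w=\boldsymbol\sigma\}$. Here $m=m_l^C$, and $\mathbf f\in[0,1)^N$ and $\boldsymbol\sigma\in\mathbb F_p^m$ are uniform, independent of each other and of the matrix.

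Since $E_l$ has diameter $O(\sqrt n)$, its grid points give vectors $\mathbf w$ that are distinct modulo $p$. For an unconditioned matrix, the events $\boldsymbol\Pi_m\mathbf w=\boldsymbol\sigma$ are therefore pairwise independent. The expected number that occur is at least $(1-o(1))e^{\sqrt n}$. Chebyshev's inequality gives $\Pr(\mathbf u_l\notin E_l)\to0$.

Given the messages and lattices with independent rows, the $\mathbf u_l$ are independent and have densities at most $1/v(m_l^C)$. On $E_l$, this is at most $e^{o(n)}$ times the density of $n$ independent copies of $U_l$. It thus suffices to show that each error event below is exponentially unlikely when the $\mathbf u_l$ have this Gaussian law and are independent of the lattices. This is true of the event $\|\mathbf x_l\|^2>nP$, on which the encoder sends zero and we count an error.

*Decoding.* Let $\Lambda=\Lambda_k^F$ be the finest of the lattices $\Lambda_l^F$ with $a'_{jl}\ne0$. We claim that $\mathbf s_1,\dots,\mathbf s_{j-1}$ determine $\mathbf s_j$ modulo $\Lambda$.

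Two tuples in $\prod_l(\mathbf d_l+\Lambda_l^F)$ with the same earlier combinations differ by vectors $\boldsymbol\lambda_l\in\Lambda_l^F$ for which
$$
\boldsymbol\lambda:=\sum_la_{jl}\boldsymbol\lambda_l=\sum_la'_{jl}\boldsymbol\lambda_l .
$$
If $q$ is a common denominator of $\mathbf a_j'$, then $q\boldsymbol\lambda\in\Lambda$. Also $p\boldsymbol\lambda\in n\mathbb Z^N\subseteq\Lambda$. For $p>q$ this gives $\boldsymbol\lambda\in\Lambda$, proving the claim.

The receiver estimates $\mathbf s_j$ symbol by symbol with the linear estimator $\mathbb E[S_j|Y,S_1,\dots,S_{j-1}]$. Under the Gaussian law, the error $\tilde{\mathbf z}$ has $n$ independent blocks with a covariance $\boldsymbol\Sigma_j\succ\mathbf 0$ satisfying $\frac12\log|\boldsymbol\Sigma_j|=h_j$. The receiver looks for the unique point of the known coset whose difference from the estimate lies in
$$
E=\{\mathbf w:\mathbf w^\top\bar{\boldsymbol\Sigma}_j^{-1}\mathbf w\le(1+\eta)N\}.
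$$

The event $\tilde{\mathbf z}\notin E$ is exponentially unlikely. Otherwise, an error requires a nonzero $\boldsymbol\lambda\in\Lambda$ with $\tilde{\mathbf z}+\boldsymbol\lambda\in E$. Each candidate in $\alpha\mathbb Z^N$ has length $O(\sqrt n)$. It therefore lies outside $n\mathbb Z^N$, and belongs to $\Lambda$ with probability $p^{-m_k^F}$. The union bound gives
$$
(1+o(1))\frac{\operatorname{Vol}(E)}{v(m_k^F)}=\exp\Big(n\big[h_j-\rho_k+\tfrac d2\log(1+\eta)+o(1)\big]\Big).
$$
This is exponentially small for small $\eta>0$. The error probability averaged over lattices and dithers thus tends to zero, so good fixed choices exist. ∎

### C. Sum capacity achievability with CFMA-SCS

**Theorem 2.** *Let $R([L])=C([L])$. Suppose there are a user $k$ and invertible $d\times d$ matrices $\boldsymbol\Theta_l$ such that*
$$
\tfrac12\log|\mathbf M_l|\le R_l\le R_k+\log|\boldsymbol\Theta_l|\qquad\text{for all }l\ne k,\tag{3}
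$$
*where*
$$
\mathbf M_l=\mathbf I_d+\boldsymbol\Theta_l^\top\boldsymbol\Theta_l+(\mathbf F_l-\mathbf F_k\boldsymbol\Theta_l)^\top(\mathbf F_l-\mathbf F_k\boldsymbol\Theta_l).
$$
*Then CFMA-SCS achieves $R$ by decoding the sum of all codewords and then the codewords of the users $l\ne k$. One can take $\mathbf G_k=\mathbf I$ and $\mathbf G_l=\lambda_l\boldsymbol\Theta_l$ with scalars $\lambda_l\ge1$.*

*Proof.* Since $\mathbf M_l\succ\mathbf I$ and $\mathbf M_l\succ\boldsymbol\Theta_l^\top\boldsymbol\Theta_l$, condition (3) makes all rates positive. Relabel so that $k=1$. Decode $S_1=\sum_lU_l$ and then $U_L,\dots,U_2$, with $\mathbf a_j'=\mathbf a_j$. At the step that decodes $U_l$, condition (2) reads
$$
R_l\le\varphi_l:=I(V_l;Y,S_1\mid V_{l+1},\dots,V_L).
$$
The function $\varphi_l$ is continuous and depends only on $\lambda_2,\dots,\lambda_l$.

Suppose $\lambda_l=1$. The $V_i$ are independent, so revealing $V_2,\dots,V_{l-1}$ cannot decrease $\varphi_l$. Hence
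$$
\begin{aligned}
\varphi_l&\le I\big(V_l;\ \boldsymbol\Theta_lV_l+V_1,\ \mathbf F_lV_l+\mathbf F_1V_1+Z\big)\\
&=I\big(V_l;\ \boldsymbol\Theta_lV_l+V_1,\ (\mathbf F_l-\mathbf F_1\boldsymbol\Theta_l)V_l+Z\big)
=\tfrac12\log|\mathbf M_l|\le R_l .
\end{aligned}
$$
On the other hand, as $\lambda_l\to\infty$,
$$
\varphi_l\ge I(V_l;S_1\mid V_{l+1},\dots,V_L)
=\tfrac12\log\Big|\mathbf I+\lambda_l^2\boldsymbol\Theta_l^\top\Big(\sum_{i<l}\mathbf G_i\mathbf G_i^\top\Big)^{-1}\boldsymbol\Theta_l\Big|\to\infty .
$$
We can therefore choose $\lambda_2,\dots,\lambda_L\ge1$, in this order, so that $\varphi_l=R_l$ for every $l\ge2$.

Since $|\mathbf A|=1$, identity (1) now gives $h_1=-R_1=\rho_1$. For $l\ge2$, the upper bound in (3) gives $\rho_l\ge\log|\boldsymbol\Theta_l|-R_l\ge h_1$. Thus (2) also holds at the first step. ∎

**Remark 1.** Take $L=k=2$, $d=t$, optimal covariances and $\boldsymbol\Theta_1=\gamma\mathbf I$. Then $|\mathbf M_1|$ is the polynomial $f(\gamma)$ of [1]. With $R_1=\frac12\log f(\gamma)$, condition (3) becomes $f(\gamma)\le\gamma^te^{C([2])}$. This is the hypothesis of [1, Theorem 2].

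### D. Case study for CFMA-SCS

#### 1) Square effective channels

**Corollary 1.** *Suppose each $\mathbf K_l$ has rank $r$ and each $\boldsymbol\Phi_l=\mathbf H_l\mathbf K_l\mathbf H_l^\top$ is nonsingular. Then CFMA-SCS achieves every $R\in\mathcal D$ with*
$$
R_l\ge\max_{k\ne l}\frac12\log\frac{|\boldsymbol\Phi_k+\boldsymbol\Phi_l|}{|\boldsymbol\Phi_k|}\qquad\text{for all }l.
$$

*Proof.* Take $d=r$, so that each $\mathbf F_l$ is invertible. Let $k$ minimize $\log|\mathbf F_k|-R_k$, and put $\boldsymbol\Theta_l=\mathbf F_k^{-1}\mathbf F_l$. The choice of $k$ gives the upper bound in (3). The lower bound follows from $|\mathbf M_l|=|\boldsymbol\Phi_k+\boldsymbol\Phi_l|/|\boldsymbol\Phi_k|$. ∎

These thresholds do not change when all covariances are multiplied by a common factor.

#### 2) SIMO MAC

We now allow arbitrary unimodular coefficient matrices.

**Theorem 3.** *For every $L\ge2$ there is a constant $c_L>0$ with the following property. For any number of antennas, any channel and any input covariances of rank one, CFMA-SCS achieves every $R\in\mathcal D$ with $\mu(R)\ge c_L$.*

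The proof turns (2) into an equation for the Gram–Schmidt lengths of a lattice basis. Equidistribution supplies an approximate solution, and a fixed-point argument makes it exact.

Let $\Gamma=\mathrm{SL}_L(\mathbb Z)$. Let $\mathfrak a$ be the space of real diagonal $L\times L$ matrices of trace zero, identified with their diagonals. For $T\subseteq[L]$, let $\mathbf e_T$ be the exterior product of the standard basis vectors indexed by $T$. Thus $\|g\mathbf e_T\|^2$ is the principal minor of $g^\top g$ on $T$.

Call a sequence $g_n\in\mathrm{SL}_L(\mathbb R)$ *expanding* if $\|g_n\mathbf e_T\|\to\infty$ for every nontrivial $T$. In this subsection $n$ indexes such a sequence and is not a block length.

We use two published results.

**Fact A** (nondivergence: [12, Proposition 3.4 and Theorem 5.2] with Mahler's criterion; see also [16, Theorem 2.6]). *There is a ball $\mathcal B\subset\mathfrak a$ such that, for each $\eta>0$, some compact set $\mathcal K\subset\mathrm{SL}_L(\mathbb R)$ has the following property. If $g\in\mathrm{SL}_L(\mathbb R)$ satisfies*
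$$
\sup_{\tau\in\mathcal B}\|ge^\tau w\|\ge\eta\qquad\text{for all nonzero }w\in\textstyle\bigwedge^j\mathbb Z^L,\ 0<j<L,
$$
*then $ge^\tau\in\mathcal K\Gamma$ for some $\tau\in\mathcal B$.*

**Fact B** (equidistribution: [13, Theorem 2.1], in the form for bounded pieces of orbits given in [15]; see also [16, Section 3.2]). *Let $\mathsf D$ be the diagonal torus of $\mathrm{SL}_L$, and let $\zeta_n\in\Gamma$. Suppose no proper algebraic $\mathbb Q$-subgroup of $\mathrm{SL}_L$ contains $\zeta_n\mathsf D\zeta_n^{-1}$ for infinitely many $n$. If $\tau$ is uniform on a nonempty bounded open subset of $\mathfrak a$, then the law of $\zeta_ne^\tau\Gamma$ converges weakly to the invariant probability measure on $\mathrm{SL}_L(\mathbb R)/\Gamma$.*

The first lemma combines these facts in the manner of [15].

**Lemma 1.** *Let $(g_n)$ be expanding, and let $\tau^*\in\mathfrak a$ and $\xi\in\mathrm{SL}_L(\mathbb R)$. Along a subsequence, there are $\tau_n\in\mathfrak a$ and $\gamma_n\in\Gamma$ with $\tau_n\to\tau^*$ and $g_ne^{\tau_n}\gamma_n\to\xi$.*

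*Proof.* Let $w=\sum_{|T|=j}w_T\mathbf e_T$ be integral and nonzero, with $0<j<L$. Then
$$
g_ne^\tau w=\sum_{|T|=j}e^{\tau(T)}w_T\,g_n\mathbf e_T,\qquad \tau(T)=\sum_{l\in T}\tau_l .
$$
The functions $e^{\tau(T)}$ are distinct exponentials on $\mathfrak a$, so they are linearly independent on $\mathcal B$. Each vector $w_Tg_n\mathbf e_T$ is therefore a fixed linear combination of finitely many values $g_ne^\tau w$ with $\tau\in\mathcal B$. Some $|w_T|$ is at least one, so Fact A applies for all large $n$ with a single $\eta$. Passing to a subsequence, we obtain
$$
g_ne^{\tau_n'}=\delta_n\zeta_n,\qquad \tau_n'\to\tau',\quad\delta_n\to\delta,\quad\zeta_n\in\Gamma.\tag{4}
$$

We next check the hypothesis of Fact B. Suppose a proper $\mathbb Q$-subgroup $\mathsf H$ contains $\zeta_n\mathsf D\zeta_n^{-1}$ for infinitely many $n$, one of which is $n_0$. We may replace $\mathsf H$ by its identity component.

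The Lie algebra of $\zeta_{n_0}^{-1}\mathsf H\zeta_{n_0}$ contains $\mathfrak a$. It is therefore spanned by $\mathfrak a$ and some of the elementary matrices $E_{ik}$, $i\neq k$. Taking commutators shows that the relation "$i=k$ or $E_{ik}$ is present" is transitive. Since $\mathsf H$ is proper, some $E_{i_0k}$ is absent. The set
$$
T=\{k\}\cup\{i:E_{ik}\text{ is present}\}
$$
is then nontrivial, and the Lie algebra preserves the coordinate subspace $\mathbb R^T$. Hence $\mathsf H$ preserves $W=\zeta_{n_0}\mathbb R^T$.

For each of the infinitely many $n$, the subspace $\zeta_n^{-1}W$ is $\mathsf D$-invariant, so it is a coordinate subspace $\mathbb R^{T_n}$. Both $\zeta_n\mathbf e_{T_n}$ and $\zeta_{n_0}\mathbf e_T$ generate the top exterior power of $W\cap\mathbb Z^L$, so they agree up to sign. By (4), $\|g_n\mathbf e_{T_n}\|$ is then bounded, which contradicts expansion.

Fact B thus applies, and the invariant measure has full support. Fix neighbourhoods of $\tau^*-\tau'$ and of $\delta^{-1}\xi$. For all large $n$, there are $\tau$ in the first and $\gamma\in\Gamma$ with $\zeta_ne^\tau\gamma$ in the second. Shrink the neighbourhoods slowly with $n$, and use $g_ne^{\tau_n'+\tau}\gamma=\delta_n\zeta_ne^\tau\gamma$. ∎

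The second lemma will let us correct all Gram–Schmidt lengths at once.

**Lemma 2.** *Let $\mathfrak v$ be an $(L-1)$-dimensional space of real nilpotent $L\times L$ matrices. For almost every $Q\in\mathrm{SO}(L)$, the map $X\mapsto\operatorname{diag}(Q^\top XQ)$ is an isomorphism from $\mathfrak v$ onto $\mathfrak a$.*

*Proof.* Nilpotent matrices have trace zero, so we need only prove injectivity. Let $\mathbb S$ be the unit sphere of $\mathfrak v$, which has dimension $L-2$. For $(X,Q)\in\mathbb S\times\mathrm{SO}(L)$, put $J=Q^\top(X+X^\top)Q$. A real skew-symmetric nilpotent matrix is zero, so $J\ne0$. Call $(X,Q)$ *bad* if $J$ has zero diagonal.

At a bad pair, partition $[L]$ into the $m$ connected components of the graph with edges $\{i,k\}$ for which $J_{ik}\ne0$. Then $J$ is block diagonal, with blocks $J_1,\dots,J_m$. Some block, say $J_1$, is not a multiple of the identity, because $J$ is nonzero and has zero diagonal.

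Keep this partition fixed. Consider the smooth map on $\mathbb S\times\mathrm{SO}(L)$ that lists the diagonal entries of $J$ and its entries between different blocks. It vanishes at every bad pair with this partition. We claim that its derivative there has rank at least $L-1$.

Moving $Q$ along $Qe^{s\Omega}$, with $\Omega$ skew-symmetric, changes $J$ at the rate $J\Omega-\Omega J$. Consider two kinds of directions.

- Let $\Omega=E_{ik}-E_{ki}$ for an edge $\{i,k\}$. The entries between blocks stay zero, and the diagonal changes at the rate $2J_{ik}(\mathbf e_k-\mathbf e_i)$. These changes span a space of dimension $L-m$.
- Let $\Omega$ be supported between blocks $1$ and $b\ne1$. The only blocks that change to first order are $(1,b)$ and its transpose. The former changes at the rate $J_1\Omega_{1b}-\Omega_{1b}J_b$. This is nonzero for $\Omega_{1b}=uv^\top$, where $v$ is an eigenvector of $J_b$ and $u\ne0$ is not an eigenvector of $J_1$. These choices give $m-1$ further independent directions.

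The claim follows. Near each of its points, the set of bad pairs with a given partition thus lies in a submanifold of codimension $L-1$. Hence all bad pairs are covered by countably many submanifolds of dimension $\dim\mathrm{SO}(L)-1$. Their projections to $\mathrm{SO}(L)$ have measure zero. ∎

For $g\in\mathrm{SL}_L(\mathbb R)$, let $\kappa(g)\in\mathfrak a$ list the logarithms of the Gram–Schmidt lengths of the columns of $g$. The map $\kappa$ is smooth, and its derivative at the identity is $X\mapsto\operatorname{diag}X$. It satisfies $\kappa(Qge^\tau)=\kappa(g)+\tau$ for $Q\in\mathrm{SO}(L)$ and $\tau\in\mathfrak a$.

**Lemma 3.** *There is $c_L>0$ with the following property. Suppose $g\in\mathrm{SL}_L(\mathbb R)$ and $\|g\mathbf e_T\|\ge e^{c_L}$ for every nontrivial $T$. Then there are $\tau\in\mathfrak a$ with strictly increasing entries and $\gamma\in\Gamma$ with nonzero leading principal minors such that*
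$$
\kappa(ge^\tau\gamma)=\tau.\tag{5}
$$

*Proof.* Otherwise there is an expanding sequence $(g_n)$ in which no term admits such a solution. We pass to subsequences freely.

*Step 1: a nilpotent limit.* Limits of this kind also appear in [14]. We may assume that the spaces $g_n\mathfrak ag_n^{-1}$ converge to an $(L-1)$-dimensional space $\mathfrak v$. Write the orthogonal projection of $X\in\mathfrak v$ onto $g_n\mathfrak ag_n^{-1}$ as
$$
\iota_n(X)=g_n\sigma_n(X)g_n^{-1},
$$
where $\sigma_n:\mathfrak v\to\mathfrak a$ is linear. Then $\iota_n(X)\to X$.

We claim that $\sigma_n(X)\to0$. Its entries are the eigenvalues of $\iota_n(X)$, so they are bounded. Suppose a subsequence tends to $\sigma\ne0$. Let $T$ index the positive entries of $\sigma$. This set is nontrivial because $\sigma$ has trace zero.

Let $P_T$ be the coordinate projection onto $\mathbb R^T$. For large $n$, the spectral projection $g_nP_Tg_n^{-1}$ is the integral of the resolvent of $\iota_n(X)$ along a fixed contour separating the positive entries of $\sigma$ from the rest. These projections therefore converge. However, their $|T|$-th exterior powers have norm
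$$
\|g_n\mathbf e_T\|\,\|g_n^{-\top}\mathbf e_T\|=\|g_n\mathbf e_T\|\,\|g_n\mathbf e_{T^c}\|\to\infty,
$$
where the equality is Jacobi's complementary minor identity. This contradiction proves the claim. In particular, every $X\in\mathfrak v$ is nilpotent.

*Step 2: an approximate solution.* We may assume that $g_n^{-\top}\mathbf e_{[j]}/\|g_n^{-\top}\mathbf e_{[j]}\|$ tends to a unit vector $\omega_j$ for each $j<L$. The vectors $Q\mathbf e_{[j]}$, $Q\in\mathrm{SO}(L)$, span $\bigwedge^j\mathbb R^L$. So the analytic function $Q\mapsto\langle\omega_j,Q\mathbf e_{[j]}\rangle$ is nonzero almost everywhere.

Choose $Q$ at which all these functions are nonzero and the conclusion of Lemma 2 holds. Fix any $\tau^*\in\mathfrak a$ with strictly increasing entries. Lemma 1 gives
$$
\tau_n\to\tau^*,\qquad \xi_n:=g_ne^{\tau_n}\gamma_n\to\xi:=Qe^{\tau^*}.
$$
The $j$-th leading principal minor of $\gamma_n=e^{-\tau_n}g_n^{-1}\xi_n$ is a positive multiple of $\langle g_n^{-\top}\mathbf e_{[j]},\xi_n\mathbf e_{[j]}\rangle$. By the choice of $Q$, it is nonzero for large $n$.

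*Step 3: an exact solution.* Define $\Psi_n:\mathfrak v\to\mathfrak a$ by
$$
\Psi_n(X)=\kappa\big(g_ne^{\tau_n+\sigma_n(X)}\gamma_n\big)-\tau_n-\sigma_n(X).
$$
The argument of $\kappa$ equals $e^{\iota_n(X)}\xi_n$. Hence $\Psi_n$ converges, uniformly on bounded sets, to
$$
\Psi(X)=\kappa(e^X\xi)-\tau^*=\kappa\big(e^{Q^\top XQ}\big).
$$
We have $\Psi(0)=0$. The derivative of $\Psi$ at zero is $\Delta(X)=\operatorname{diag}(Q^\top XQ)$, which is invertible by the choice of $Q$.

Choose $\epsilon>0$ so that $\|X-\Delta^{-1}\Psi(X)\|\le\epsilon/2$ whenever $\|X\|\le\epsilon$. For large $n$, the continuous map $X\mapsto X-\Delta^{-1}\Psi_n(X)$ sends this closed ball into itself. By Brouwer's theorem it has a fixed point $X_n$, and then $\Psi_n(X_n)=0$.

Thus $\tau=\tau_n+\sigma_n(X_n)$ and $\gamma=\gamma_n$ solve (5) for $g_n$. Since $\tau\to\tau^*$, its entries are strictly increasing for large $n$. This contradicts the choice of $(g_n)$. ∎

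*Proof of Theorem 3.* Take $d=1$ and $\mathbf F=[\mathbf F_1\ \cdots\ \mathbf F_L]$. Given $Y$, the vector $(V_1,\dots,V_L)$ has covariance $\boldsymbol\Sigma=(\mathbf I_L+\mathbf F^\top\mathbf F)^{-1}$. Put
$$
g=\boldsymbol\Sigma^{1/2}\operatorname{diag}(e^{R_1},\dots,e^{R_L}).
$$
Since $R([L])=C([L])$, we have $\det g=1$. For nontrivial $T$, Jacobi's identity gives
$$
\log\|g\mathbf e_T\|=R(T)+C(T^c)-C([L])=C(T^c)-R(T^c)\ge c_L .
$$

Take $\tau$ and $\gamma$ from Lemma 3, and set $\mathbf A=\gamma^\top$ and $\mathbf G_l=e^{R_l+\tau_l}$. Then $\rho_l=\tau_l$. The covariance of $(S_1,\dots,S_L)$ given $Y$ is the Gram matrix of the columns of $ge^\tau\gamma$. So (5) says that $h_j=\tau_j$.

The leading principal minors of $\mathbf A$ are nonzero. Gaussian elimination without row exchanges therefore gives vectors $\mathbf a_j'$ supported on $\{j,\dots,L\}$. For $l\ge j$ we have $h_j=\tau_j\le\tau_l=\rho_l$, which is (2). ∎

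## IV. The CFMA Parallel Coding Scheme (PCS)

### A. Transmission scheme and achievable rates for CFMA-PCS

As in [1], user $l$ sends $t_l=\operatorname{rank}\mathbf K_l$ streams, each with its own codebook of length $n$. The streams pass through a precoder $\mathbf B_l\in\mathbb R^{t\times t_l}$ with $\mathbf B_l\mathbf B_l^\top=\mathbf K_l$. We allow any such factor, whereas [1] uses the Cholesky factor.

The columns of the matrices $\mathbf H_l\mathbf B_l$ define a SIMO MAC with $L'=\sum_lt_l$ unit-power users. CFMA-PCS *achieves* $R$ if some tuple achieved on this SIMO MAC has stream rates that add up to $R_l$ for each user $l$. The proof of Theorem 1 applies, with the power checked for each user's whole signal.

### B. Sum capacity achievability with CFMA-PCS

A large margin for the users need not give a large margin for the streams. For example, one stream may be orthogonal to all the others at the receiver. Rotating the precoders removes this obstacle.

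**Theorem 4.** *For all $L\ge2$ and $t\ge1$ there is a constant $c_{L,t}>0$ with the following property. For any $r$, any channel and any input covariances, CFMA-PCS achieves every $R\in\mathcal D$ with $\mu(R)\ge c_{L,t}$. Each stream of user $l$ can be given the rate $R_l/t_l$.*

*Proof.* A positive margin forces $t_l\ge1$ for all $l$. Fix factors $\mathbf B_l$, and consider the precoders $\mathbf B_lQ_l$ with
$$
Q=(Q_1,\dots,Q_L)\in\mathcal Q=\prod_l\mathrm{SO}(t_l).
$$
Let $\mathbf f_i(Q)$ be the resulting channel vector of stream $i$. For a set $\mathcal I$ of streams, put
$$
p_{\mathcal I}(Q)=\Big|\mathbf I_r+\sum_{i\in\mathcal I}\mathbf f_i(Q)\mathbf f_i(Q)^\top\Big| .
$$
Give each stream of user $l$ the rate $R_l/t_l$. Let $\psi_Q(\mathcal I)$ be $\frac12\log p_{\mathcal I}(Q)$ minus the total rate of $\mathcal I$.

*Step 1: each nontrivial $\mathcal I$ has large slack for some $Q$.* Let $\psi$ denote $\psi_Q$ at the identity. Like every MAC slack function, it is submodular. Let $\bar\psi(k_1,\dots,k_L)$ be its average over the sets that contain $k_l$ streams of each user $l$.

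The increment of $\bar\psi$ in $k_l$ is the mean gain from adding a random unused stream of user $l$. By submodularity, this gain is nonincreasing in $k_l$. So $\bar\psi$ is concave in each coordinate, and applying concavity to each coordinate in turn gives
$$
\bar\psi(k_1,\dots,k_L)\ge\mathbb E\big[C(T)-R(T)\big].
$$
Here $T$ contains each user $l$ independently with probability $k_l/t_l$.

Let the $k_l$ be the counts of $\mathcal I$. If each $k_l$ is $0$ or $t_l$, then $T$ is nontrivial with probability one. Otherwise, pick a user with $0<k_l<t_l$ and any second user. Exactly one of the two lies in $T$ with probability at least $1/t$. Trivial sets have zero slack, so in both cases $\bar\psi\ge\mu(R)/t$.

Some set with these counts thus has slack at least $\mu(R)/t$. Signed permutation matrices in $\mathcal Q$ carry $\mathcal I$ to that set. Hence
$$
\max_Q\psi_Q(\mathcal I)\ge\mu(R)/t.\tag{6}
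$$

*Step 2: one $Q$ serves all sets.* Let $\mathbf F=[\mathbf H_1\mathbf B_1\ \cdots\ \mathbf H_L\mathbf B_L]$, and regard $Q$ as a block diagonal matrix. Each $p_{\mathcal I}$ is a principal minor of $Q^\top(\mathbf I+\mathbf F^\top\mathbf F)Q$. It therefore belongs to the finite-dimensional space of polynomial functions on $\mathcal Q$ of degree at most $2L'$.

Since $\mathcal Q$ is a connected analytic manifold, a product of nonzero functions from this space is nonzero. By compactness of the unit sphere of the space, there is $\theta>0$, depending only on $(t_1,\dots,t_L)$, such that
$$
\Big\|\prod_{\mathcal I}p_{\mathcal I}\Big\|_\infty\ge\theta\prod_{\mathcal I}\|p_{\mathcal I}\|_\infty .
$$
At a point $Q$ maximizing the product, every factor satisfies $p_{\mathcal I}(Q)\ge\theta\|p_{\mathcal I}\|_\infty$. With (6), this gives
$$
\psi_Q(\mathcal I)\ge\frac{\mu(R)}t-\frac12\log\frac1\theta
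$$
for every nontrivial $\mathcal I$.

The total stream rate is $C([L])$. So Theorem 3 applies to the streams as soon as $\mu(R)\ge t\big(c_{L'}+\frac12\log\frac1\theta\big)$. Let $c_{L,t}$ be the largest of these thresholds over the finitely many rank tuples. ∎

**Corollary 2.** *In the setting of Theorem 3 or Theorem 4, let $c$ be the corresponding constant, and put*
$$
\nu=\min_{T\text{ nontrivial}}\big(C(T)+C(T^c)-C([L])\big).
$$
*If $\nu>2^Lc$, the scheme achieves at least the fraction $(1-2^Lc/\nu)^{L-1}$ of the volume of $\mathcal D$.*

*Proof.* Let $\bar R$ be the average of the successive cancellation points over all $L!$ decoding orders. A nontrivial set $T$ is decoded before its complement in at least the fraction $2^{-L}$ of the orders. For those orders its slack is $C(T)+C(T^c)-C([L])$. Hence $\mu(\bar R)\ge2^{-L}\nu$.

The margin is concave and nonnegative on $\mathcal D$. It is therefore at least $c$ on $s\bar R+(1-s)\mathcal D$, where $s=2^Lc/\nu$. ∎

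**Remark 2.** For $\mathbf K_l=(P/t)\mathbf I_t$ and almost every channel,
$$
C(T)=\tfrac12\min(|T|t,r)\log P+O(1)\qquad(P\to\infty).\tag{7}
$$
If $r<Lt$, then $\nu\ge\frac12\log P-O(1)$. The fraction of $\mathcal D$ missed by CFMA-PCS is then $O(1/\log P)$. For $t=1$ the same holds for CFMA-SCS.

## V. Limits and Comparison of the Two Schemes

The bounds in this section concern the region of Definition 1, taken over all integer matrices, precoders and scalings. Both rest on one observation.

**Lemma 4.** *Suppose (2) holds, and the minor of $\mathbf A$ on rows $1,\dots,j$ and columns $T$ is nonzero. Then $h_1+\dots+h_j\le\sum_{l\in T}\rho_l$.*

*Proof.* The same minor of the rows $\mathbf a_i'$ has the same value. So some bijection $\pi:[j]\to T$ has $a'_{i\pi(i)}\ne0$ for all $i$. Add the corresponding inequalities in (2). ∎

### A. The margin cannot be dropped

For two users, the whole dominant face of the scalar MAC is achieved at high power [4]. This does not extend to three or more users.

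**Proposition 1.** *Let $L\ge3$, $t=r=1$, $\mathbf H_l=1$ and $\mathbf K_l=P>0$. Every tuple achieved by CFMA satisfies*
$$
R_1+\min_{l\ge2}R_l\le\frac12\log(1+P)+\frac12\log\frac{1+LP}{1+(L-1)P}.\tag{8}
$$
*For every $P$, this excludes a nonempty relatively open subset of $\mathcal D$.*

*Proof.* Absorbing signs into the scalings $G_l$, we may take $\mathbf B_l=\sqrt P$. Put $\epsilon=\frac12\log(1+P)-R_1$, which is nonnegative by Theorem 1 and the capacity bound. Then $h(U_1|Y,U_2,\dots,U_L)=\rho_1-\epsilon$.

We first find a nonzero integer vector $\mathbf b$ with $b_1=0$ such that $W=\sum_lb_lU_l$ satisfies
$$
h(W|Y)\le\rho_l+\epsilon\quad\text{whenever }b_l\ne0.\tag{9}
$$
If $a_{11}=0$, take $\mathbf b=\mathbf a_1$. Otherwise take $\mathbf b=a_{11}\mathbf a_2-a_{21}\mathbf a_1$. In this case
$$
h(S_1,W|Y)=h_1+h_2+\log|a_{11}|,\qquad h(S_1|Y,W)\ge\log|a_{11}|+\rho_1-\epsilon .
$$
Subtracting gives $h(W|Y)\le h_1+h_2-\rho_1+\epsilon$. Since $b_l$ is the minor on rows $1,2$ and columns $1,l$, Lemma 4 yields (9).

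Let $\mathbf b$ have $k$ nonzero entries, so that $1\le k\le L-1$. Let $l$ minimize $|G_l|$ on its support, and write $v_i=b_iG_i$. By the Cauchy–Schwarz inequality,
$$
\operatorname{Var}(W|Y)=\sum_iv_i^2-\frac{P(\sum_iv_i)^2}{1+LP}
\ge\frac{k\,(1+(L-k)P)}{1+LP}G_l^2\ge\frac{1+(L-1)P}{1+LP}G_l^2 .
$$
Substituting this in (9) gives (8).

Finally, average the corner points at which user 1 is decoded last. The resulting point of $\mathcal D$ has $R_1=\frac12\log(1+P)$. Each other rate is the mean of $\frac12\log\frac{1+iP}{1+(i-1)P}$ over $i=2,\dots,L$. These terms are strictly decreasing in $i$, so (8) fails at this point and near it. ∎

### B. Comparison between CFMA-SCS and CFMA-PCS

The simulations in [1] favour CFMA-PCS for two users. For many users we can prove a separation.

**Proposition 2.** *Let $L$ be even, $r=Lt/2$ and $\mathbf K_l=(P/t)\mathbf I_t$. For almost every channel, the following hold as $P\to\infty$.*

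1. *The equal-rate point $R_l=C([L])/L=\frac t4\log P+O(1)$ lies in $\mathcal D$ for large $P$, and its margin tends to infinity. CFMA-PCS achieves it for all large $P$.*
2. *Uniformly over the tuples achieved by CFMA-SCS with these covariances,*
$$
\min_lR_l\le\sqrt{\frac4{t^2}+\frac{16}L}\cdot\frac t4\log P+O(1).
$$

*Proof.* Part 1 follows from (7) and Theorem 4.

For part 2 we have $d=t$. Absorbing orthogonal factors into the $\mathbf G_l$, we may take $\mathbf B_l=\sqrt{P/t}\,\mathbf I$. Let $S=(S_1,\dots,S_{L/2})$, and choose columns $T$ on which the first $L/2$ rows of $\mathbf A$ have a nonzero minor. This minor is an integer, so
$$
h(S)\ge h(S\mid U_l,\ l\notin T)\ge\sum_{l\in T}\log|\mathbf G_l| .
$$
With Lemma 4, this gives
$$
R(T)\le h(S)-h(S|Y)=I(S;Y).\tag{10}
$$

Consider the row spaces of the matrices $(\mathbf A_0\otimes\mathbf I_t)\operatorname{diag}(\mathbf G_1,\dots,\mathbf G_L)$, where $\mathbf A_0$ is any real $(L/2)\times L$ matrix of full rank. Let $\mathcal W$ be the closure of this family in the Grassmannian of $r$-planes in $\mathbb R^{2r}$. Only the row space of $\mathbf A_0$ matters, so $\mathcal W$ is a compact semialgebraic set of dimension at most $L^2/4+Lt^2$. Put $m=\lfloor\sqrt{L^2/4+Lt^2}\rfloor$.

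If $m\ge r$, the claimed bound follows from the sum capacity, so assume $m<r$. The $r$-planes that meet a fixed $r$-plane in dimension greater than $m$ form a set of codimension $(m+1)^2$. This exceeds $\dim\mathcal W$. Hence, for almost every $\mathbf H=[\mathbf H_1\ \cdots\ \mathbf H_L]$, the row space of $\mathbf H$ meets every member of $\mathcal W$ in dimension at most $m$.

Let $\mathbf N$ be the orthogonal projection onto $\ker\mathbf H$. If the columns of $\mathbf O$ are an orthonormal basis of a member of $\mathcal W$, then $\mathbf O^\top\mathbf N\mathbf O$ has at most $m$ zero eigenvalues. By compactness, its $(m+1)$-th smallest eigenvalue has a positive lower bound on $\mathcal W$.

For $P\ge1$ we have $(\mathbf I+\frac Pt\mathbf H^\top\mathbf H)^{-1}\succeq\eta(\mathbf N+P^{-1}\mathbf I)$, with $\eta>0$ independent of $P$. Taking the member of $\mathcal W$ that defines $S$, we obtain
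$$
I(S;Y)=-\frac12\log\Big|\mathbf O^\top\Big(\mathbf I+\frac Pt\mathbf H^\top\mathbf H\Big)^{-1}\mathbf O\Big|\le\frac m2\log P+O(1).
$$
Since $|T|=L/2$, inequality (10) gives $\min_lR_l\le\frac mL\log P+O(1)$, which implies part 2. ∎

For $t=3$ and $L=30$ the square-root factor is below one, so Theorem 3 is false without a restriction on the ranks. The factor tends to zero as $t$ and $L$ both grow.

## VI. Conclusion

For any number of users, CFMA achieves the dominant face outside a boundary layer whose width does not depend on the channel or the power. One codebook per user suffices for rank-one inputs, and one codebook per stream suffices in general. For CFMA-SCS with inputs of higher rank, Theorem 2 gives an explicit sufficient condition, and Proposition 2 shows that a large margin alone is not always enough.

The proofs of Theorems 3 and 4 give no bounds on the constants or on the size of the integer coefficients. Finding such bounds, and describing the achievable points inside the boundary layer, are left open.

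## References

[1] L. Zhang, J. Evans, and J. Zhu, "Compute-forward multiple access for Gaussian MIMO channels," arXiv:2409.06110, 2024.

[2] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, 1996.

[3] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[4] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[5] O. Ordentlich, U. Erez, and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, 2014.

[6] O. Ordentlich, U. Erez, and B. Nazer, "Successive integer-forcing and its sum-rate optimality," arXiv:1307.2105, 2013.

[7] B. Nazer, V. R. Cadambe, V. Ntranos, and G. Caire, "Expanding the compute-and-forward framework: Unequal powers, signal levels, and multiple linear combinations," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, 2016.

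[8] L. Zhang, J. Evans, and J. Zhu, "Compute-forward multiple access for Gaussian fast fading channels," arXiv:2404.19468, 2024.

[9] P. Sen and Y.-H. Kim, "Homologous codes for multiple access channels," arXiv:1801.07695, 2018.

[10] A. Pastore, S. H. Lim, C. Feng, B. Nazer, and M. Gastpar, "A unified discretization approach to compute-forward: From discrete to continuous inputs," arXiv:2110.00132, 2021.

[11] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[12] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

[13] A. Eskin, S. Mozes, and N. Shah, "Unipotent flows and counting lattice points on homogeneous varieties," *Ann. of Math.*, vol. 143, 1996.

[14] U. Shapira and C. Zheng, "Limiting distributions of translates of divergent diagonal orbits," *Compos. Math.*, 2019; arXiv:1712.00630.

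[15] R. Zhang, "Limiting distribution of translates of the orbit of a maximal $\mathbb Q$-torus from identity on $\mathrm{SL}(N,\mathbb R)/\mathrm{SL}(N,\mathbb Z)$," *Math. Ann.*, 2019; arXiv:1804.00226.

[16] R. Zhang, "Translates of homogeneous measures associated with observable subgroups on some homogeneous spaces," *Compos. Math.*, 2021; arXiv:1909.02666.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[18] H.-A. Loeliger, "Averaging bounds for lattices and linear codes," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

[19] U. Erez and R. Zamir, "Achieving 1/2 log(1+SNR) on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, 2004.

[20] O. Ordentlich and U. Erez, "A simple proof for the existence of 'good' pairs of nested lattices," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, 2016.
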